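# How *must* we measure Information Flow in Neural Circuits? A Uniqueness Theorem for Snapshot Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh, Dutta and Grover proposed several definitions of information flow about a message in a neural circuit, and found a shortcoming in each. We ask which definitions are possible, and how many bits they should assign to an edge. We study *snapshot measures*, which see the joint distribution of the message and the transmissions at one time instant, but not the wiring. We prove that exactly one such measure has the following four properties. Every cut between the input and an output carries at least the output's information about the message. Observing the variables through separate noisy channels cannot increase flow. Two independent trials carry at most twice the flow of one. Finally, flow is at most mutual information when each other edge carries only a function of the message, or only a function of the edge in question. The measure is the least mutual information across a split of the snapshot that separates the message from the edge. None of the four properties can be dropped. For finite alphabets, the measure can be computed from polynomially many joint entropies, it is the per-trial limit of modified $M$-information flow, and a parallel uniqueness theorem holds for the mere presence of flow. It has counterintuitive features, including orphans, so no snapshot measure with these properties can avoid them.**

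## I. Introduction

Experiments in neuroscience and machine learning often seek the route that a particular message takes through a circuit. Venkatesh, Dutta and Grover [2] made this question precise. They showed that mutual information can lose track of a message, and that *$M$-information flow*, which conditions on other transmissions, always yields a path from input to output. In [1], they found that this definition can miss an edge when a different edge carries *more* information. They proposed *modified $M$-information flow* as a repair, and found that it is imperfect too.

This leaves open whether a better definition is still to be found. It also leaves open the *volume* of flow. The later experiments in [3] quantify flow by a maximum of conditional mutual informations, chosen on intuitive grounds. We settle both questions, under four stated properties, for observational measures that use one time instant and ignore the wiring. This class contains both definitions above. For finite alphabets, our results are as follows.

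1. Exactly one such measure has the four properties. We call it the *min-cut information flow* (Theorem 1). This uniqueness extends to real-valued transmissions.
2. Suppose we give up the property concerning noisy recordings, and only ask that flow be at most the entropy of the edge in place of the fourth. Then the maximum used in [3] is the smallest possible measure (Theorem 2).
3. Applied to blocks of trials, modified $M$-information flow converges to the min-cut information flow (Theorem 3).
4. With the original information path property in place of its quantitative form, the *set* of edges with flow is still uniquely determined (Theorem 4).

The closest axiomatic results are in [2] and in the work of Catav et al. [4] on feature importance. Both single out conditioning on subsets, but their axioms already require an edge or feature to be credited with a conditional contribution. Here, that requirement is deduced from the way information crosses cuts, and the final answer is different.

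The min-cut expression itself is not new. It is the two-user case of a bound of Csiszár and Narayan on secret-key capacity with helpers [5], whose tightness Chan studied with polymatroid methods [6], [7]. Its quantum counterpart is the min-cut formula for entanglement of assistance [8], [9]. Theorem 3 is a variant of these results, and we do not claim its underlying idea. Passing to many copies to prove uniqueness is also familiar from entanglement theory [10]. Our main contribution is that the properties of *flow through a circuit* force this expression.

## II. Background

We recall the model and definitions of [1], [2]. Logarithms are to base 2. Unless stated otherwise, messages and transmissions take finitely many values.

### A. The Computational System Model

**Definition 1 (Computational system):** A finite set of nodes has a copy $\mathcal V_t$ at each of finitely many times $t=0,1,\dots$. The set $\mathcal E_t$ has an edge from every node of $\mathcal V_t$ to every node of $\mathcal V_{t+1}$. Each edge $E$ carries a random variable $X(E)$. We write $\mathcal P(\cdot)$ and $\mathcal Q(\cdot)$ for the edges entering and leaving a node or a set of nodes.

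Each node $V$ has its own noise $W(V)$. These noises and the *message* $M$ are mutually independent. At times $t\ge1$, $X(\mathcal Q(V))$ is a function of $X(\mathcal P(V))$ and $W(V)$. The *input nodes* $\mathcal V_{\rm ip}$ are the nodes at time 0 whose outgoing transmissions depend statistically on $M$. They send functions of $M$ and their own noise. The other nodes at time 0 send functions of their own noise alone. □

When we describe a system, any edge that we do not mention is *idle*: it carries a constant.

### B. Earlier Definitions of Information Flow

Fix an edge. Let $X$ be its transmission, and let $Y=(Y_1,\dots,Y_k)$ list the other transmissions at the same time. We call $(M,X,Y)$ a *snapshot*. For $S\subseteq[k]=\{1,\dots,k\}$, write $Y_S=(Y_i)_{i\in S}$ and $S^c=[k]\setminus S$. The snapshot $(M^n,X^n,Y^n)$ consists of $n$ independent trials, with each $Y_i^n$ regarded as one transmission.

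**Definition 2 (Original and modified $M$-information flow):** Let

$$F_{\max}=\max_{S\subseteq[k]} I(M;X\mid Y_S),\tag{1}$$

$$V_n=\max_{h_1,\dots,h_k} I\big(M^n;X^n\mid h_1(Y_1^n),\dots,h_k(Y_k^n)\big),\tag{2}$$

where the $h_i$ are arbitrary functions. The edge has *$M$-information flow* if $F_{\max}>0$, and *modified $M$-information flow* if $V_1>0$. □

**Counterexample 1 (from [1]):** Let $M,Z$ be independent fair bits, and let $X=M\oplus Z$. If one other edge carries $Z$, then $F_{\max}=1$. If it carries the pair $[M,Z]$ instead, then $F_{\max}=0$. An electrode that misses half of the second transmission therefore *creates* flow on the first. ■

### C. The Information Path Property

**Property 1 (Existence of an information path):** In every system, if a node $V_{\rm op}$ at a time $t\ge1$ satisfies $I(M;X(\mathcal Q(V_{\rm op})))>0$, then some path from $\mathcal V_{\rm ip}$ to $V_{\rm op}$ has flow on all of its edges.

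A node is an *orphan* if flow leaves it although none enters it. Both notions in Definition 2 satisfy Property 1, and both allow orphans [1].

## III. Four Properties for a Measure of Flow

**Definition 3 (Snapshot measure):** A *snapshot measure* assigns a number $F(M;X\,\|\,Y)\ge0$ to the joint distribution of every snapshot, for every $k\ge 0$. The number is unchanged by reordering the $Y_i$, inserting a constant $Y_i$, or renaming the values of a variable. In a system, $F(E)$ denotes the value of $F$ on the snapshot of the edge $E$. The edge *has flow* if $F(E)>0$. □

A *cut* for a node $V_{\rm op}$ is a set of edges that meets every path from $\mathcal V_{\rm ip}$ to $V_{\rm op}$. Its edges may belong to different times.

**Property 2 (Cuts carry the output information):** In every system, every cut $\mathcal K$ for a node $V_{\rm op}$ at a time $t\ge1$ satisfies

$$\sum_{E\in\mathcal K}F(E)\ \ge\ I\big(M;X(\mathcal Q(V_{\rm op}))\big).\tag{3}$$

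This is Property 1 with amounts attached. By the max-flow min-cut theorem, it says that the output's information can be routed from the input with at most $F(E)$ bits on each edge $E$.

**Property 3 (Imperfect recording does not create flow):** Let $\tilde M,\tilde X,\tilde Y_1,\dots,\tilde Y_k$ result from passing $M,X,Y_1,\dots,Y_k$ through separate channels with independent noise. Then $F(\tilde M;\tilde X\,\|\,\tilde Y)\le F(M;X\,\|\,Y)$.

Such channels include sensor noise, quantization and missing electrodes. Property 3 makes the flow in the recorded data a lower bound on the flow in the circuit. It is the property that fails in Counterexample 1.

**Property 4 (Repetition does not create flow):** $F(M^2;X^2\,\|\,Y^2)\le 2F(M;X\,\|\,Y)$.

**Property 5 (Copies do not create flow):** If each $Y_i$ is a function of $M$ alone or of $X$ alone, then $F(M;X\,\|\,Y)\le I(M;X)$.

The reason for going beyond mutual information is that another edge may hold a key, such as $Z$, which unlocks $X$. Property 5 concerns snapshots in which the other edges only repeat parts of $M$ or parts of $X$.

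## IV. The Uniqueness Theorem

**Definition 4 (Min-cut information flow):** The *min-cut information flow* on an edge is

$$\kappa(M;X\,\|\,Y)=\min_{S\subseteq[k]} I\big(M,Y_S\,;\,X,Y_{S^c}\big).\tag{4}$$

Each other transmission is placed on the side of the message or on the side of the edge, so that the two sides share as little information as possible. □

**Theorem 1:**

(a) The measure $\kappa$ has Properties 2–5, and no other snapshot measure has all four.

(b) Every snapshot measure $F$ with Properties 2, 3 and 5 satisfies

$$n\kappa-c\sqrt n\ \le\ F(M^n;X^n\,\|\,Y^n)\ \le\ n\kappa\qquad\text{for all }n\ge1,\tag{5}$$

where $\kappa=\kappa(M;X\,\|\,Y)$, and $c$ depends only on the distribution of $(M,X,Y)$.

(c) For each of Properties 2–5, some snapshot measure other than $\kappa$ has the remaining three.

*Remarks:* (i) Part (b) shows that even without Property 4, all candidates agree on the flow per trial in a long experiment. (ii) Part (a) also holds for standard Borel alphabets, such as $\mathbb R^d$, with flows in $[0,\infty]$ (Appendix A-E).

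The two main steps of the proof have consequences of their own. The first does not use Property 3.

**Theorem 2 (Conditioning is unavoidable):** Let $F$ be a snapshot measure that has Property 4 and always satisfies $F\le H(X)$. Then $F$ has Property 2 if and only if $F\ge F_{\max}$ on every snapshot. In particular, $F_{\max}$ is the smallest such measure with Property 2.

**Theorem 3 (Modified flow over many trials):** For every snapshot, there is a constant $c$ such that $n\kappa-c\sqrt n\le V_n\le n\kappa$ for all $n\ge1$.

Full proofs are in Appendix A.

*Proof outline for Theorems 1–3:*

1) By the chain rule, every measure that dominates $F_{\max}$ has Property 2. This includes $\kappa$.
2) For any $S$, we build a system containing the given snapshot, in which $Y_S$ is produced from the input by sending about $I(M;Y_S)$ bits. The output sees $(X,Y_S)$. Property 2 charges the remaining $I(M;X\mid Y_S)$ bits to $X$, up to a logarithmic error.
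3) We hash each $Y_i^n$ separately, at rates chosen by polymatroid intersection. Conditioning on the hashes exposes $n\kappa-O(\sqrt n)$ bits between $M^n$ and $X^n$. By Property 3, at least this much flow was present before hashing.
4) Conversely, we enlarge the message to $(M,Y_S)$ and the edge to $(X,Y_{S^c})$. Every $Y_i$ is now a copy, so Properties 3 and 5 give $F\le\kappa$. ■

## V. Uniqueness for the Presence of Flow

The definitions in [1] only say whether an edge has flow. One might hope that there is more freedom when no volume is required. We therefore return to Property 1, and weaken Property 5.

**Property 5′:** If each $Y_i$ is a function of $M$ alone or of $X$ alone, and $I(M;X)=0$, then $F(M;X\,\|\,Y)=0$.

For a $\{0,1\}$-valued measure, Property 4 says that an edge without flow in one trial has none in two.

**Theorem 4:** Let $F$ be a snapshot measure with Properties 1, 3, 4 and 5′. Then $F>0$ if and only if $\kappa>0$. The indicator of $\kappa>0$ has these properties, and is thus the only $\{0,1\}$-valued snapshot measure that does.

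In words, an edge lacks flow exactly when the snapshot splits into two independent parts, one containing the message and the other containing the edge.

The hashing argument does not suffice here. Property 1 cannot tolerate even a small leak, so we need summaries of the other edges that are *exactly* independent of the message. We obtain them by recording two blocks of trials and forgetting, on each other edge, which block came first. The proof is in Appendix B.

## VI. Computing the Flow, and Some Examples

Although (4) ranges over $2^k$ splits, it does not require an exhaustive search. It also extends well to sets of edges. For $\mathcal R\subseteq\mathcal E_t$, let $\kappa(\mathcal R)$ be the flow obtained by treating $X(\mathcal R)$ as one transmission.

**Proposition 5:** The function $\mathcal R\mapsto\kappa(\mathcal R)$ is monotone and submodular, with $\kappa(\emptyset)=0$ and $\kappa(\mathcal E_t)=I(M;X(\mathcal E_t))$. Each value can be computed from a number of joint entropies, and of arithmetic operations, that is polynomial in $|\mathcal E_t|$.

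The proof is in Appendix C. In particular, a set of edges never carries more than the sum of its members' flows. Mutual information lacks this property, which is why it loses track of messages [1].

**Example 1 (Comparing the measures):** Let $F_{\rm mod}$ be the supremum of $I(M;X\mid\tilde Y)$ over separate channels $Y_i\to\tilde Y_i$. This is a randomized version of $V_1$. In the first four rows below, $k=1$ and $M,Z$ are independent fair bits. In the last row, $Y$ is a fair bit, and $M$ and $X$ are copies of $Y$ that are erased independently with probability $1/2$.

| $X$ | $Y$ | $I(M;X)$ | $F_{\max}$ | $F_{\rm mod}$ | $\kappa$ | $I(M;X,Y)$ |
|---|---|---|---|---|---|---|
| $M\oplus Z$ | $Z$ | 0 | 1 | 1 | 1 | 1 |
| $M\oplus Z$ | $[M,Z]$ | 0 | 0 | 1 | 1 | 1 |
| $Z$ | $[M,Z]$ | 0 | 0 | 1 | 1 | 1 |
| $M\oplus Z$ | $M$ | 0 | 0 | 0 | 0 | 1 |
| erased copy | fair bit | 1/4 | 1/4 | 1/4 | 1/2 | 1/2 |

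For $k=1$, we have $\kappa=\min\{I(M;X,Y),\,I(M,Y;X)\}$. In the first three rows, $F_{\rm mod}$ is attained by conditioning on $Z$, $Z$ and $M\oplus Z$ respectively. In the last row, $I(M;X\mid\tilde Y)=H(Y\mid\tilde Y)/4$, so $F_{\rm mod}=1/4$.

The last row shows what blocks of trials add. Given about $n/2$ suitable parity checks of $Y^n$, each of $M^n$ and $X^n$ can recover the remaining $n/2$ bits. ■

**Example 2 (The price of the four properties):** By Theorem 1, every snapshot measure with Properties 2–5 has the following features.

(i) *Orphans exist.* Suppose the transmissions at time 0 are $M,Z,Z$, where $Z$ comes from a non-input node. One node combines $M$ and $Z$ into $M\oplus Z$, and another relays the second copy of $Z$. The relay receives no flow, but sends one bit. By Theorem 4, this orphan persists under Properties 1, 3, 4 and 5′.

(ii) *Unrelated systems can create flow together.* The snapshots $(M,X,Y)=(M,0,M)$ and $(0,Z,Z)$ each have zero flow. Run side by side, they give the third row of the table, which has one bit. Hence Property 4 cannot be extended to pairs of different systems.

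(iii) *Flow need not decay along a chain of dependencies.* Let $M,Y_1,\dots,Y_k,X$ be a Markov chain of fair bits, where each step flips the bit with probability $\delta\in(0,1/2)$. Every split in (4) separates two neighbors, and the split $S=\emptyset$ has value $I(M;Y_1)$. Hence $\kappa=I(M;Y_1)>0$ for every $k\ge1$. In contrast, $F_{\max}=I(M;X)$ tends to zero as $k$ grows. ■

## VII. Discussion and Conclusion

Among snapshot measures, the search begun in [1] has a definite end. If we accept that imperfect recording should not create flow, along with Properties 2, 4 and 5, then the flow on an edge is given by (4). Modified $M$-information flow is a single-trial approximation to this quantity.

The theorem can also be read as an impossibility result. A reader who rejects the behavior in Example 2 must give up one of the properties, or leave the class of snapshot measures. Theorem 2 describes one such choice: without Property 3, the smallest option is $F_{\max}$, and the anomaly in Counterexample 1 returns.

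We have not classified definitions that use several time instants, the wiring, or counterfactuals. Since $\kappa$ is observational and has information paths, it sometimes assigns flow to edges that the message does not counterfactually influence [1, Theorem 4]. Finally, Proposition 5 counts entropy evaluations rather than samples. Estimating those entropies in a large circuit remains a separate problem.

## References

[1] P. Venkatesh, S. Dutta, and P. Grover, "How else can we define information flow in neural circuits?" in *IEEE ISIT*, 2020.

[2] P. Venkatesh, S. Dutta, and P. Grover, "Information flow in computational systems," *IEEE Trans. Inf. Theory*, vol. 66, pp. 5456–5491, 2020.

[3] P. Venkatesh, S. Dutta, N. Mehta, and P. Grover, "Can information flows suggest targets for interventions in neural circuits?" in *NeurIPS*, 2021.

[4] A. Catav, B. Fu, J. Ernst, S. Sankararaman, and R. Gilad-Bachrach, "Marginal contribution feature importance: An axiomatic approach for the natural case," arXiv:2010.07910, 2020.

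[5] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[6] C. Chan, "On tightness of mutual dependence upperbound for secret-key capacity of multiple terminals," arXiv:0805.3200, 2008.

[7] C. Chan, "The hidden flow of information," in *IEEE ISIT*, 2011.

[8] J. A. Smolin, F. Verstraete, and A. Winter, "Entanglement of assistance and multipartite state distillation," *Phys. Rev. A*, vol. 72, 2005.

[9] M. Horodecki, J. Oppenheim, and A. Winter, "Quantum state merging and negative information," *Commun. Math. Phys.*, vol. 269, 2007.

[10] M. J. Donald, M. Horodecki, and O. Rudolph, "The uniqueness theorem for entanglement measures," *J. Math. Phys.*, vol. 43, 2002.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

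[12] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[13] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[14] R. M. Gray, *Entropy and Information Theory*, 2nd ed. Springer, 2011.

[15] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, vol. 80, 2000.

## Appendix A: Proofs from Section IV

### A. Two Preliminary Lemmas

The first lemma adapts the proof of the information path theorem in [2], keeping track of amounts.

**Lemma 6:** Every snapshot measure $F\ge F_{\max}$ has Property 2.

*Proof:* Let $\mathcal K$ be a cut for a node $V_{\rm op}$ at time $\tau$. Let $\mathcal D_t$ consist of the nodes at time $t$ that cannot be reached from $\mathcal V_{\rm ip}$ without using $\mathcal K$. Thus $\mathcal D_0=\mathcal V_0\setminus\mathcal V_{\rm ip}$ and $V_{\rm op}\in\mathcal D_\tau$.

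Put $a_t=I(M;X(\mathcal Q(\mathcal D_t)))$. Non-input nodes at time 0 send functions of their own noises, so $a_0=0$.

Let $\mathcal K_t$ be the set of edges from $\mathcal V_t\setminus\mathcal D_t$ into $\mathcal D_{t+1}$. Then $\mathcal K_t\subseteq\mathcal K$ and $\mathcal P(\mathcal D_{t+1})\subseteq\mathcal Q(\mathcal D_t)\cup\mathcal K_t$. The noises at time $t+1$ are independent of $(M,X(\mathcal E_t))$. Data processing and the chain rule therefore give

$$a_{t+1}\le I\big(M;X(\mathcal Q(\mathcal D_t)),X(\mathcal K_t)\big)\le a_t+\sum_{E\in\mathcal K_t}F_{\max}(E).$$

In the last step, we add the edges of $\mathcal K_t$ one at a time, each conditioned on a set of other edges at time $t$. Summing over $t<\tau$ and using $I(M;X(\mathcal Q(V_{\rm op})))\le a_\tau$ proves (3). ■

**Lemma 7:**

(i) $F_{\max}\le\kappa\le H(X)$.

(ii) $\kappa$ is a snapshot measure with Properties 2–5, and $\kappa(M^n;X^n\,\|\,Y^n)=n\kappa(M;X\,\|\,Y)$.

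(iii) A snapshot measure with Properties 3 and 5 is at most $\kappa$. One with Properties 3 and 5′ vanishes wherever $\kappa$ does.

*Proof:* (i) For any $S,T\subseteq[k]$, discarding variables and then applying the chain rule gives

$$I(M,Y_S;X,Y_{S^c})\ge I(M,Y_{S\cap T};X,Y_{T\setminus S})\ge I(M;X\mid Y_T).$$

Hence $\kappa\ge F_{\max}$. Taking $S=[k]$ in (4) gives $\kappa\le H(X)$.

(ii) The invariances in Definition 3 are immediate. Property 2 follows from (i) and Lemma 6. Separate channels cannot increase any term in (4), which gives Property 3. Taking $n$ trials multiplies every term by $n$, which gives Property 4. For Property 5, let $S$ index the $Y_i$ that are functions of $M$. The corresponding term in (4) equals $I(M;X)$.

(iii) Fix $S$, and put $M'=(M,Y_S)$ and $X'=(X,Y_{S^c})$. Since $M$ is a function of $M'$ and $X$ is a function of $X'$, Property 3 gives

$$F(M;X\,\|\,Y)\le F(M';X'\,\|\,Y).$$

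Each $Y_i$ is a function of $M'$ or of $X'$. Under Property 5, the right side is at most $I(M';X')$. Under Property 5′, it vanishes when $I(M';X')=0$. Now choose $S$ to attain (4). ■

### B. Proof of Theorem 2

We use the strong functional representation lemma [11, Theorem 1 and Eq. (1)]. For finite-valued $(A,B)$, it provides a finite-valued $Z$ independent of $A$, and a function $g$, such that $(A,g(A,Z))$ has the distribution of $(A,B)$ and

$$H(g(A,Z)\mid Z)\le I(A;B)+\log(I(A;B)+1)+4.\tag{6}$$

**Lemma 8:** Let $F$ be a snapshot measure that has Property 2 and always satisfies $F\le H(X)$. If $Y_S$ takes at most $N$ values, then

$$F(M;X\,\|\,Y)\ge I(M;X\mid Y_S)-2\log(1+\log N)-4.\tag{7}$$

*Proof:* We may assume that $M$ is not constant. Apply (6) to write $Y_S=g(M,Z)$.

For each $z$, order the values of $Y_S$ by decreasing conditional probability given $Z=z$. Let $J$ be the position of $Y_S$ in the list for $Z$. Then $(J,Z)$ determines $Y_S$. The value in position $j$ has conditional probability at most $1/j$, so $\mathbb E\log J\le H(Y_S\mid Z)$.

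The integer $L=\lfloor\log J\rfloor$ takes at most $1+\log N$ values. Given $L$, there are at most $2^L$ choices for $J$. Using (6) and $I(M;Y_S)\le\log N$, we obtain

$$H(J)\le H(L)+\mathbb E L\le I(M;Y_S)+2\log(1+\log N)+4.\tag{8}$$

Now build a system with nodes $A,B,O,R^1,\dots,R^k$, whose only input node is $A_0$.

| Time | Transmissions |
|---|---|
| 0 | $A_0$ sends $M$ to $A_1$. $B_0$ generates $Z$ and sends it to $A_1$ and $B_1$. |
| 1 | $A_1$ computes $Y_S$ and $J$, and uses its own noise to draw $(X,Y_{S^c})$ from the prescribed distribution given $(M,Y_S)$. It sends $J$ to $B_2$ and $(X,Y_{S^c})$ to $A_2$. $B_1$ sends $Z$ to $B_2$. |
| 2 | $B_2$ recovers $Y_S$ and sends $Y_i$ to $R^i_3$ for $i\in S$. $A_2$ sends $Y_i$ to $R^i_3$ for $i\notin S$, and sends $X$ to $A_3$. |
| 3 | $A_3$ sends $X$ to $O_4$. Each $R^i_3$ sends $Y_i$ to $O_4$ if $i\in S$, and to $R^i_4$ otherwise. |
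| 4 | $O_4$ sends $(X,Y_S)$ to $O_5$. |

Apart from constants, the transmissions at time 3 are exactly $X,Y_1,\dots,Y_k$, with the prescribed joint distribution with $M$. Hence the flow on $(A_3,O_4)$ is $F(M;X\,\|\,Y)$.

A path from $A_0$ to $O_4$ that avoids idle edges must use $(A_1,B_2)$ or $(A_3,O_4)$. These two edges and the idle edges therefore form a cut. By the entropy bound, idle edges have zero flow and $(A_1,B_2)$ has flow at most $H(J)$. Property 2 gives

$$H(J)+F(M;X\,\|\,Y)\ge I(M;X,Y_S).$$

Combining this with (8) proves (7). ■

*Proof of Theorem 2:* Sufficiency is Lemma 6. For necessity, let $n$ be a power of two. Repeated use of Property 4, followed by Lemma 8 for $n$ trials, gives

$$nF(M;X\,\|\,Y)\ge F(M^n;X^n\,\|\,Y^n)\ge nI(M;X\mid Y_S)-2\log(1+n\log N)-4.$$

Divide by $n$, let $n\to\infty$, and maximize over $S$.

Finally, $F_{\max}$ has Property 4 by additivity of conditional mutual information, and is at most $H(X)$. It therefore meets the hypotheses itself. ■

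### C. Proof of Theorem 3

For the upper bound, let $U=(h_1(Y_1^n),\dots,h_k(Y_k^n))$. By Lemma 7(i) and (ii),

$$I(M^n;X^n\mid U)\le\kappa(M^n;X^n\,\|\,U)\le n\kappa.$$

The lower bound uses independent random binning, as in [13]. It has three steps.

*Step 1: Choosing the rates.* Write $r(S)=\sum_{i\in S}r_i$. Edmonds' polymatroid intersection theorem [12] states the following. If $f$ and $g$ are monotone submodular functions on the subsets of $[k]$ that vanish on $\emptyset$, then there is a vector $r\ge0$ with

$$r(S)\le\min\{f(S),g(S)\}\ \text{ for all }S,\qquad r([k])=\min_S\,\{f(S)+g(S^c)\}.$$

Apply this to $f(S)=H(Y_S\mid M)$ and $g(S)=H(Y_S\mid X)$, and put $R=r([k])$. Expanding into entropies,

$$I(M,Y_S;X,Y_{S^c})=I(M;X)+f(S)+g(S^c)-H(Y\mid M,X).$$

Minimizing over $S$ gives

$$\kappa=I(M;X)+R-H(Y\mid M,X).\tag{9}$$

*Step 2: The hashes are nearly uniform given either $M^n$ or $X^n$.* Let the $h_i$ be independent, uniformly random functions into sets of sizes $L_i=\lceil2^{nr_i}\rceil$. For each fixed $h=(h_1,\dots,h_k)$,

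$$H(U)\le nR+k.\tag{10}$$

Let $B$ stand for either $M$ or $X$. For a possible value $(b,y)$ of $(B^n,Y^n)$, put

$$\pi_h(b,y)=\Pr\big[h(Y^n)=h(y)\mid B^n=b\big].$$

For fixed $h$, we have $H(U\mid B^n)=-\mathbb E\log\pi_h(B^n,Y^n)$.

Suppose $y'_i=y_i$ exactly when $i\in S$. Then $y'$ and $y$ have the same hashes with probability $\prod_{i\notin S}L_i^{-1}$ over the choice of $h$. Grouping the values $y'$ by $S$ yields

$$\mathbb E_h\,\pi_h(b,y)\le\sum_{S\subseteq[k]}\Pr[Y_S^n=y_S\mid B^n=b]\;2^{-nr(S^c)}.$$

Define $\Delta_S(b,y)$ by

$$-\log\Pr[Y_S^n=y_S\mid B^n=b]=nH(Y_S\mid B)+\Delta_S(b,y).$$

Since $H(Y_S\mid B)\ge r(S)$, the sum above is at most $2^{\,k-nR+\max_S|\Delta_S|}$.

Each $\Delta_S(B^n,Y^n)$ is a sum of $n$ independent, identically distributed, bounded terms of mean zero. Hence

$$\mathbb E\max_S|\Delta_S|\le\Big(\sum_S\mathbb E\Delta_S^2\Big)^{1/2}=\sigma_B\sqrt n,$$

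where $\sigma_B$ depends only on the distribution of one trial. Jensen's inequality, applied to the average over $h$, now gives

$$\mathbb E_h\,H(U\mid B^n)\ge nR-k-\sigma_B\sqrt n.\tag{11}$$

*Step 3: Conditioning on the hashes.* For each fixed $h$,

$$I(M^n;X^n\mid U)=nI(M;X)+H(U\mid M^n)+H(U\mid X^n)-H(U)-H(U\mid M^n,X^n).$$

Since $U$ is a function of $Y^n$, we have $H(U\mid M^n,X^n)\le nH(Y\mid M,X)$. Averaging over $h$ and using (9)–(11),

$$\mathbb E_h\,I(M^n;X^n\mid U)\ge n\kappa-3k-(\sigma_M+\sigma_X)\sqrt n.$$

Some choice of $h$ does at least as well as the average. This proves the theorem with $c=3k+\sigma_M+\sigma_X$. ■

### D. Proof of Theorem 1

*Part (b).* Let $F$ have Properties 2, 3 and 5. By Lemma 7, $F\le\kappa\le H(X)$ on every snapshot. This gives the upper bound in (5), and allows us to use Lemma 8.

Let $U=(h_1(Y_1^n),\dots,h_k(Y_k^n))$ attain $V_n$. If $Y$ takes $N$ values, then $U$ takes at most $N^n$. Property 3, followed by Lemma 8 with $S=[k]$, gives

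$$F(M^n;X^n\,\|\,Y^n)\ge F(M^n;X^n\,\|\,U)\ge V_n-2\log(1+n\log N)-4.$$

Theorem 3 now yields the lower bound in (5), after enlarging $c$.

*Part (a).* The measure $\kappa$ has all four properties by Lemma 7(ii). Suppose that $F$ has them too. Then $F\le\kappa$ by Lemma 7(iii). When $n$ is a power of two, Property 4 and (5) give $F\ge\kappa-c/\sqrt n$. Hence $F=\kappa$.

*Part (c).* By Lemmas 6 and 7, any snapshot measure above $F_{\max}$ has Property 2, and any below $\kappa$ has Property 5. We use the four other measures of Example 1, each of which differs from $\kappa$ in the table there.

- $I(M;X)$ has Properties 3, 4 and 5.
- $F_{\max}$ has Properties 2, 4 and 5.
- $F_{\rm mod}$ has Properties 2 and 5, since $F_{\max}\le F_{\rm mod}\le\kappa$ by Lemma 7. It has Property 3 because channels on the $Y_i$ compose, while channels on $M$ and $X$ cannot increase $I(M;X\mid\tilde Y)$.
- $I(M;X,Y)$ has Properties 3 and 4. It has Property 2 because it dominates $F_{\max}$. ■

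### E. General Alphabets

Now allow standard Borel alphabets and flows in $[0,\infty]$, and impose Properties 2–5 in that generality. Apart from the entropy bound, Lemmas 6 and 7 use only data processing, the chain rule and additivity of mutual information. These remain valid [14]. Thus $\kappa$ has the four properties, and any $F$ that has them satisfies $F\le\kappa$.

For the reverse inequality, recall that the mutual information between two random vectors is the supremum of its values over finite quantizations of their individual coordinates [14].

Fix $a<\kappa$. For each of the finitely many splits in (4), choose quantizers under which that term exceeds $a$. Take their common refinement. The resulting finite snapshot has min-cut information flow greater than $a$. By Theorem 1(a), $F$ has this same value on the quantized snapshot. Property 3 then gives $F>a$ on the original one. Letting $a\uparrow\kappa$ proves $F=\kappa$. ■

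## Appendix B: Proofs from Section V

We first construct the exactly independent summaries, using the standard device of symmetrizing over two copies.

**Lemma 9:** Suppose $\kappa(M;X\,\|\,Y)>0$. For all large $n$, there are a fair bit $\tilde M$, obtained from $M^{2n}$ through a channel, and functions $U_i$ of $Y_i^{2n}$, such that $U=(U_1,\dots,U_k)$ satisfies

$$I(\tilde M;U)=0\qquad\text{and}\qquad I(\tilde M;X^{2n},U)>0.$$

*Proof:* Divide the trials into two blocks of length $n$, denoted $(\mathbf M,\mathbf X,\mathbf Y)$ and $(\mathbf M',\mathbf X',\mathbf Y')$. Let $U_i$ be the *unordered* pair $\{\mathbf Y_i,\mathbf Y_i'\}$, and put $D=(\mathbf X,\mathbf X',U)$.

We claim that $(\mathbf M,\mathbf M',D)$ and $(\mathbf M',\mathbf M,D)$ have different distributions for large $n$. Let $p$ be the distribution of one snapshot. Let $q_S$ be the product of its marginals on $(M,Y_S)$ and on $(X,Y_{S^c})$. Since $\kappa>0$, we have $q_S\ne p$ for every $S$.

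Apply the following randomized test to either triple. Choose one member of each pair $U_i$ with an independent fair coin. Combine the chosen members with $\mathbf X$ and the first entry of the triple, to form a sequence of $n$ snapshots. Accept if its empirical distribution is within $\frac12\min_S\|q_S-p\|_1$ of $p$ in $\ell_1$ distance.

For the first triple, all coins choose the unprimed block with probability $2^{-k}$. In that case the sequence is an i.i.d. sample from $p$. By the law of large numbers, the test accepts with probability at least $2^{-k}-o(1)$.

For the second triple, let $S$ index the coins that choose the primed block. Given $S$, the sequence is an i.i.d. sample from $q_S$. The test therefore accepts with probability $o(1)$. This proves the claim.

Consequently, there are values $m\neq m'$ and $d$ such that

$$\Pr[\mathbf M=m,\mathbf M'=m',D=d]\ne\Pr[\mathbf M=m',\mathbf M'=m,D=d].\tag{12}$$

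Set $\tilde M=+1$ if $(\mathbf M,\mathbf M')=(m,m')$, and $\tilde M=-1$ if $(\mathbf M,\mathbf M')=(m',m)$. Otherwise, let $\tilde M$ be an independent fair sign.

Exchanging the two entire blocks preserves their joint distribution and leaves $U$ unchanged. Hence $\mathbb E[\tilde M\mid U]=0$, so $\tilde M$ is fair and independent of $U$. On the other hand, (12) says that $\mathbb E[\tilde M\,\mathbf 1\{D=d\}]\ne0$. Thus $\tilde M$ is not independent of $D$. ■

*Proof of Theorem 4:* By Lemma 7(iii), $\kappa=0$ implies $F=0$. In particular, idle edges have no flow.

Suppose $\kappa>0$. Apply Lemma 9 with $n$ a large power of two, and build the following system with message $\tilde M$.

- At time 0, the input node $A_0$ sends $\tilde M$ to $A_1$. A non-input node $B_0$ generates $U$, which is possible because $U$ is independent of $\tilde M$. It sends $U$ to $A_1$, and each $U_i$ to a separate node $R^i_1$.
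- At time 1, $A_1$ draws $X^{2n}$ from its conditional distribution given $(\tilde M,U)$ and sends it to $O_2$. Each $R^i_1$ sends $U_i$ to $O_2$.
- At time 2, $O_2$ sends $(X^{2n},U)$ to $O_3$.

The output of $O_2$ depends on $\tilde M$. The only path from $A_0$ to $O_2$ without idle edges passes through $A_1$. Property 1 therefore forces $F(\tilde M;X^{2n}\,\|\,U)>0$. By Properties 3 and 4,

$$0<F(\tilde M;X^{2n}\,\|\,U)\le F(M^{2n};X^{2n}\,\|\,Y^{2n})\le 2n\,F(M;X\,\|\,Y).$$

It remains to check the indicator of $\kappa>0$. It inherits Properties 3, 4 and 5′ from Lemma 7(ii). If it failed Property 1, the edges with $\kappa=0$ would form a cut for a node whose output depends on $M$. This would contradict Property 2 for $\kappa$. ■

## Appendix C: Proofs from Section VI

*Proof of Proposition 5:* For $\mathcal B\subseteq\mathcal E_t$, define

$$\varphi(\mathcal B)=I\big(X(\mathcal B);M,X(\mathcal E_t\setminus\mathcal B)\big)=H(X(\mathcal B))+H\big(M,X(\mathcal E_t\setminus\mathcal B)\big)-H\big(M,X(\mathcal E_t)\big).$$

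Entropy is submodular, and taking complements preserves submodularity. Hence $\varphi$ is submodular. By (4),

$$\kappa(\mathcal R)=\min_{\mathcal B\supseteq\mathcal R}\varphi(\mathcal B).$$

This gives monotonicity, as well as the stated values at $\emptyset$ and $\mathcal E_t$. If $\mathcal B$ and $\mathcal B'$ attain the minima for $\mathcal R$ and $\mathcal R'$, then

$$\kappa(\mathcal R\cup\mathcal R')+\kappa(\mathcal R\cap\mathcal R')\le\varphi(\mathcal B\cup\mathcal B')+\varphi(\mathcal B\cap\mathcal B')\le\varphi(\mathcal B)+\varphi(\mathcal B')=\kappa(\mathcal R)+\kappa(\mathcal R').$$

Finally, computing $\kappa(\mathcal R)$ amounts to minimizing the submodular function $\mathcal S\mapsto\varphi(\mathcal R\cup\mathcal S)$ over $\mathcal S\subseteq\mathcal E_t\setminus\mathcal R$. A submodular function can be minimized with a number of evaluations and arithmetic operations that is polynomial in the size of its ground set [15]. Each evaluation here uses three joint entropies. ■
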